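# Dimension-Free Eigenspace Separation for Personalized System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems can be grouped before collaborative training by comparing the leading eigenspaces of their sample state covariances. Ali, Maity and Arafa bounded the probability that two systems from different clusters nevertheless produce nearly aligned eigenspaces. Their sample requirement grows linearly with the state dimension and quadratically with the ratio of the covariance norm to the eigengap. We remove both dependencies. For independently sampled systems with $N\ge 4r$ trajectories each, we show that rank-$r$ sample projectors whose population versions are $d$ apart come within distance $\gamma<d$ with probability at most $8\exp\{\gamma^4-cN\log(1+\kappa(d-\gamma)^2)\}$. Here $c$ is universal and $\kappa$ is the smaller of the two relative eigengaps $(\lambda_r-\lambda_{r+1})^2/(\lambda_r\lambda_{r+1})$. The term $\gamma^4$ is absent when $\gamma\le d/3$. No effective-rank condition is imposed, so the bound applies even when the sample eigenspaces are inconsistent. For $d\le1$, the decay rate is optimal up to a universal constant for every spectrum. The order of the term $\gamma^4$ is also optimal.

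## I. Introduction

Identifying a dynamical system takes many trajectories, and a single agent often has few. Federated identification lets agents combine their information without releasing their trajectories. This helps when the agents have the same dynamics and introduces bias when they do not. A personalized scheme therefore groups the agents first, and it must avoid placing unlike systems in one group. This paper asks how many trajectories are needed to rule out that error when systems are compared through their covariance eigenspaces.

**Related Work.** The gains and the heterogeneity bias of federated identification are quantified in [2]. The method of [3] alternates between cluster assignment and model updates from a sufficiently accurate initialization, while [4] clusters trajectories using their second-order statistics. Ali, Maity and Arafa [1] proposed a one-shot comparison of leading covariance eigenspaces. Their main guarantee [1, Theorem 2 and Corollary 2] bounds the probability of false alignment between clusters. Its proof uses covariance concentration and the Davis–Kahan theorem [5] to show that each eigenspace is estimated accurately, and then applies the triangle inequality.

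Sharper perturbation results can be inserted into that argument. Koltchinskii and Lounici [6], [7] control spectral projectors and their bilinear forms when the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|_2$ is small compared with the sample size. Jirak and Wahl [8] obtain bounds in terms of relative eigengaps under a relative-rank condition. Dinh, Le and Ho [9] give matching upper and lower probability bounds for the leading eigenvector, again involving the effective rank. No argument based on accurate estimation can eliminate such terms: in high dimension, sample and population eigenvectors can be asymptotically orthogonal [10].

We bound false alignment directly, without requiring accurate estimation. The contributions are as follows.

- **Directional control of sample projectors:** Every off-diagonal linear functional of the sample projector satisfies a tail bound on the scale of its classical asymptotic standard deviation. This holds for every positive definite covariance and every $N\ge4r$ (Theorem 1).
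- **Dimension-free separation:** We bound the false-alignment probability over the whole range of thresholds considered in [1] (Theorem 3). The state dimension and covariance norm disappear, and the rank enters only through the condition $N\ge 4r$.
- **Matching lower bounds:** For separations at most one, the decay rate and the resulting high-confidence sample complexity are optimal for every spectrum. The term that appears at large thresholds has the optimal order as well (Theorem 4).

**Notation and Organization.** We write $s_1(X)\ge s_2(X)\ge\cdots$ for singular values and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Also, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $[X,Y]=XY-YX$, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Section II gives the model and Section III recalls the existing guarantee. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

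## II. System Model

We use the model of [1]. Each of $M$ systems evolves in $\mathbb R^n$ according to
$$x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad t=0,\dots,T-1 .$$
The initial state, inputs and noises are independent centered Gaussian vectors with covariances $\sigma_{x,i}^2I$, $\sigma_{u,i}^2I$ and $\sigma_{w,i}^2I$, where $\sigma_{w,i}>0$. Systems with the same pair $(A^{(i)},B^{(i)})$ form a cluster.

System $i$ records $N_i$ independent trajectories. Their terminal states are i.i.d. $\mathcal N(0,\Sigma^{(i)})$ with $\Sigma^{(i)}\succ0$. Different systems are sampled independently. The proof in [1] does not use this last assumption, but Remark 4 shows that a dimension-free bound requires it.

Every positive definite covariance occurs in this model. Indeed, if $B=0$, $A$ is symmetric and all three variances equal $\sigma^2$, then $\Sigma=\sigma^2\sum_{t=0}^TA^{2t}$, which can be any matrix $\Sigma\succeq\sigma^2I$.

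## III. Eigenspace-Based Separation

Fix $1\le r<n$. Let $P^{(i)}$ and $\widehat P^{(i)}$ be the orthogonal projectors onto the top-$r$ eigenspaces of $\Sigma^{(i)}$ and of the sample covariance $N_i^{-1}\sum_l x^{(i)}_{l,T}x^{(i)\top}_{l,T}$. We assume that the ordered eigenvalues of $\Sigma^{(i)}$ satisfy $\lambda_r^{(i)}>\lambda_{r+1}^{(i)}$, and put
$$\delta_i=\frac{\lambda^{(i)}_r-\lambda^{(i)}_{r+1}}2,\qquad \kappa_i=\frac{(\lambda^{(i)}_r-\lambda^{(i)}_{r+1})^2}{\lambda^{(i)}_r\lambda^{(i)}_{r+1}} .$$
Let $d_{\min}$ be the least value of $\|P^{(i)}-P^{(j)}\|_F$ over pairs from different clusters. For such a pair and $0<\gamma<d_{\min}$, the false-alignment event and the margin are
$$\Xi_{ij}(\gamma)=\{\|\widehat P^{(i)}-\widehat P^{(j)}\|_F\le\gamma\},\qquad \Delta=d_{\min}-\gamma .$$
Let $\Xi_{\rm FM}(\gamma)$ be the union of these events. Outside $\Xi_{\rm FM}(\gamma)$, the graph joining systems at estimated distance at most $\gamma$ has no component that meets two clusters.

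Theorem 2 of [1] states that
$$\mathbb P(\Xi_{ij}(\gamma))\le\sum_{m\in\{i,j\}}2\exp\big(n\log 9-cN_mz_m^2\big),\qquad z_m=\frac{\Delta\,\delta_m}{\sqrt{8r}\,\|\Sigma^{(m)}\|_2}. \tag{1}$$
The original has $\min\{z_m^2,z_m\}$ in the exponent. This equals $z_m^2$, because $d_{\min}^2\le2r$ gives $z_m\le1/4$.

## IV. Theoretical Analysis

Until Theorem 3 we consider one system with $N\ge4r$ and drop its index. We work in an eigenbasis of $\Sigma$, so that $P=\operatorname{diag}(I_r,0)$. The matrix of terminal states is $X=DG$, where $D=\Sigma^{1/2}$ is diagonal and $G\in\mathbb R^{n\times N}$ is standard Gaussian. Subscripts $+$ and $-$ refer to the first $r$ and the last $n-r$ coordinates.

We will express linear functionals of $\widehat P$ as derivatives of a nearly convex function of $G$ along rotations. The first step is to show that such derivatives concentrate in any dimension.

### A. A Gaussian Inequality for Rotations

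The next lemma uses the change-of-variables method for nonlinear shifts of Gaussian measure [11], [12]. A second-moment analogue follows from the second-order Stein formula [13].

**Lemma 1 (Rotational Derivatives of Convex Functions).** *Let $\psi$ be a finite convex function on a Euclidean space, $\Omega$ a skew-symmetric operator and $g$ a standard Gaussian vector. Then*
$$\mathbb E\exp\Big(\langle\nabla\psi(g),\Omega g\rangle-\tfrac12\|\Omega\nabla\psi(g)\|^2\Big)\le1 .$$

*Proof.* Suppose first that $\psi$ is smooth and strongly convex, and set $\mathcal T(x)=x+\Omega\nabla\psi(x)$. If $\mathcal T(x)=\mathcal T(y)$, skew-symmetry gives $\langle x-y,\nabla\psi(x)-\nabla\psi(y)\rangle=0$, so $x=y$. With $H=\nabla^2\psi(x)$, the Jacobian is
$$\det(I+\Omega H)=\det(I+H^{1/2}\Omega H^{1/2})\ge1,$$
because $H^{1/2}\Omega H^{1/2}$ is skew-symmetric. The standard Gaussian density $\varphi$ therefore satisfies $\int\varphi(\mathcal T(x))\,dx\le1$. Expanding $\|\mathcal T(x)\|^2$ gives the claim.

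For general $\psi$, mollify at scale $\eta$ and add $\eta\|x\|^2$. The gradients converge almost everywhere as $\eta\to0$, and Fatou's lemma applies. ∎

### B. A Potential for the Sample Projector

For $X\in\mathbb R^{n\times N}$, define
$$\phi(X)=\sum_{a=1}^r\log s_a(X)=\max_{U,V}\log|\det(U^\top XV)|, \tag{2}$$
where $U$ and $V$ have $r$ orthonormal columns [14, Sec. 3.3].

Suppose $X$ has rank at least $r$. Let $(U,S,V)$ be a leading singular triple, so that $XV=US$ and $S=\operatorname{diag}(s_1,\dots,s_r)$. Let $R(X)$ be obtained from $XX^\top$ by raising every eigenvalue below $s_r(X)^2$ to that value.

**Lemma 2 (Variation of the Potential).** *For every invertible $F\in\mathbb R^{n\times n}$ and every $E\in\mathbb R^{n\times N}$,*
$$\phi(FX)\ge\phi(X)+\tfrac12\langle UU^\top,\log(F^\top F)\rangle, \tag{3}$$
$$\phi(X+E)\le\phi(X)+\|R(X)^{-1/2}E\|_* . \tag{4}$$

*Proof.* Put $|F|=(F^\top F)^{1/2}$. By (2),
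$$\phi(FX)=\phi(|F|X)\ge\phi(X)+\log\det(U^\top|F|U).$$
Diagonalize $U^\top|F|U$ and apply Jensen's inequality $\log(u^\top|F|u)\ge u^\top(\log|F|)u$ to each resulting unit vector $u$. This proves (3).

For (4), write $X+E=R^{1/2}(R^{-1/2}X+R^{-1/2}E)$. The $r$ largest singular values of $R^{1/2}$ are those of $X$, and $\|R^{-1/2}X\|_2\le1$. The product and sum inequalities for singular values [14, Sec. 3.3] give
$$\prod_{a\le r}s_a(X+E)\le\prod_{a\le r}s_a(X)\big(1+s_a(R^{-1/2}E)\big).$$
Take logarithms. ∎

Fix a parameter $\tau\ge1$, to be chosen later, and set
$$L=\frac{16\,\tau^{1/4}}{\sqrt N},\qquad\omega=\sqrt{\frac\tau N},\qquad\mathcal G=\{\|R(DG)^{-1/2}D\|_2\le L\}.$$

**Lemma 3 (A Likely Event).** *For every $\Sigma\succ0$, we have $\mathbb P(\mathcal G^c)\le(e\tau)^{-N/8}$.*

*Proof.* Write $s=s_r(X)$ and $R=R(X)$. Let the columns of $E\in\mathbb R^{N\times(N-r)}$ be orthonormal eigenvectors of $X_-^\top X_-$ for its $N-r$ smallest eigenvalues, chosen as a measurable function of $G_-$. Then $G_+E$ is an $r\times(N-r)$ standard Gaussian matrix.

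Since $X_-^\top X_-\preceq X^\top X$, these eigenvalues are at most $s^2$. Hence $(I+s^{-2}X_-^\top X_-)^{-1}\succeq\frac12EE^\top$. Using $R\succeq\frac12(XX^\top+s^2I)$ and a Schur complement, we get
$$(R^{-1})_{++}\preceq2\Big(s^2I+X_+(I+s^{-2}X_-^\top X_-)^{-1}X_+^\top\Big)^{-1}\preceq4(X_+EE^\top X_+^\top)^{-1}.$$
The upper diagonal block of $DR^{-1}D$ thus has norm at most $4/s_r(G_+E)^2$.

The lower diagonal block has norm at most $\lambda_{r+1}/s^2\le1/s_r(G_+E)^2$, because $s\ge\sqrt{\lambda_r}\,s_r(G_+E)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so
$$\|R^{-1/2}D\|_2^2\le5/s_r(G_+E)^2 .$$

For an $a\times b$ standard Gaussian matrix with $2\le a\le b$ and $\nu=b-a+1$, the Chen–Dongarra estimate [15, Proposition A.3] gives $\mathbb P(1/s_a\ge t)\le(e\sqrt b/(\nu t))^\nu$. Append an independent Gaussian row to $G_+E$, which cannot increase its least singular value. Apply the estimate with $\nu=N-2r\ge N/2$ and $t=L/\sqrt5$. Since $2\sqrt5\,e/16<e^{-1/4}$, the probability is at most $(e\tau)^{-\nu/4}$. ∎

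We replace $\phi(D\,\cdot)$ by its upper Lipschitz (Pasch–Hausdorff) envelope
$$f(G)=\max_{G'}\big\{\phi(DG')-L\|G'-G\|_*\big\}.$$
The maximum is finite and attained, since $\phi$ is upper semicontinuous and grows at most logarithmically. By construction $f(G)\ge\phi(DG)$, and $f$ is $L$-Lipschitz in the nuclear norm. Thus $\nabla f$ exists almost everywhere and $\|\nabla f\|_2\le L$. For a skew-symmetric $\Omega\in\mathbb R^{n\times n}$, put
$$\zeta(\Omega)=\langle\nabla f(G),\Omega G\rangle .$$

**Lemma 4 (Properties of the Envelope).** *The function $f+L^2\|\cdot\|_F^2$ is convex. Almost surely on $\mathcal G$, we have $f(G)=\phi(DG)$ and, for all skew-symmetric $\Omega$,*
$$\zeta(\Omega)=\sum_{a<b}\Omega_{ab}\,\frac{\lambda_a-\lambda_b}{\sqrt{\lambda_a\lambda_b}}\,\widehat P_{ab}. \tag{5}$$

*Proof.* Fix $G$, a maximizer $G'$ and a leading triple $(U,S,V)$ of $DG'$. Using $G'+E$ as a candidate in the definition of $f(G+E)$, we obtain from (2)
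$$f(G+E)\ge f(G)+\log|\det(I+S^{-1}U^\top DEV)| .$$
The linear term in $E$ on the right is $\langle\Phi,E\rangle$, where $\Phi=DUS^{-1}V^\top$. The Lipschitz property therefore forces $\|DUS^{-1}\|_2=\|\Phi\|_2\le L$.

The power series of the logarithm gives $\log\det(I+Z)\ge\operatorname{tr}Z-\|Z\|_F^2$ for $\|Z\|_F\le1/2$. Consequently
$$f(G+E)\ge f(G)+\langle\Phi,E\rangle-L^2\|E\|_F^2\quad\text{when }\|E\|_F\le1/(2L). \tag{6}$$
The continuous function $f+L^2\|\cdot\|_F^2$ thus has a local affine support at every point, so it is convex.

On $\mathcal G$, inequality (4) shows that $G'=G$ is a maximizer. Then $f(G)=\phi(DG)$, and (6) gives $\nabla f(G)=\Phi$ wherever the gradient exists. Since $GV=D^{-1}US$, we find
$$\zeta(\Omega)=\operatorname{tr}(U^\top D\Omega D^{-1}U)=\langle\widehat P,D\Omega D^{-1}\rangle,$$
which is (5). ∎

**Lemma 5 (Rotational Increments).** *For all $p\ge1$, all skew-symmetric $\Omega$ and all $O,O'\in SO(n)$,*
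$$\|\zeta(\Omega)\|_{L^p}\le C\omega\sqrt p\,\|\Omega\|_F,\qquad\|f(OG)-f(O'G)\|_{L^p}\le C\omega\sqrt p\,\|O-O'\|_F .$$

*Proof.* Apply Lemma 1 to $f+L^2\|\cdot\|_F^2$ and left multiplication by $\Omega$. The added quadratic has no rotational derivative, because $\langle G,\Omega G\rangle=0$. Using $\|\nabla f\|_2\le L$, we get
$$\mathbb E\exp\big(\zeta(\Omega)-4L^4\|\Omega G\|_F^2\big)\le\exp(L^2\|\Omega\|_F^2).$$
If $\|\Omega\|_2\le1/(4L^2)$, then
$$\mathbb E e^{4L^4\|\Omega G\|_F^2}=\prod_a\big(1-8L^4s_a(\Omega)^2\big)^{-N/2}\le e^{8NL^4\|\Omega\|_F^2}.$$
The Cauchy–Schwarz inequality and $NL^2\ge1$ now give
$$\log\mathbb Ee^{\zeta(\Omega)/2}\le5NL^4\|\Omega\|_F^2 . \tag{7}$$

Suppose instead that every nonzero singular value of $\Omega$ exceeds $1/(4L^2)$. We use $\zeta(\Omega)\le L\|\Omega G\|_*$. The function $G\mapsto\|\Omega G\|_*$ is $\|\Omega\|_F$-Lipschitz in the Frobenius norm. Its mean is at most $\sqrt N\|\Omega\|_*\le4L^2\sqrt N\|\Omega\|_F^2$. Gaussian concentration bounds the left side of (7) by $(2L^3\sqrt N+L^2/8)\|\Omega\|_F^2$, so (7) holds again.

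By its real normal form, any skew-symmetric $\Omega$ is an orthogonal sum of one matrix of each type. Since $\zeta$ is linear, Cauchy–Schwarz gives
$$\log\mathbb Ee^{\zeta(\Omega)/4}\le\tfrac52NL^4\|\Omega\|_F^2=C\omega^2\|\Omega\|_F^2 .$$
This applies to every real multiple of $\Omega$. Hence $\zeta(\Omega)$ is sub-Gaussian, and the first claim follows.

For the second claim, write $O'=e^\Omega O$ with $\|\Omega\|_F\le\frac\pi2\|O-O'\|_F$. Each $G_t=e^{t\Omega}OG$ is standard Gaussian. By Fubini's theorem, almost surely $f$ is differentiable at $G_t$ for almost every $t$, and then
$$f(O'G)-f(OG)=\int_0^1\langle\nabla f(G_t),\Omega G_t\rangle\,dt .$$
Minkowski's inequality completes the proof. ∎

### C. Directional Eigenspace Misalignment Bounds

**Theorem 1 (Directional Misalignment).** *Let $\Sigma\succ0$ and $N\ge4r$. Let $h_{ab}$ be real numbers, not all zero, indexed by the pairs $a<b$ with $\lambda_a\ne\lambda_b$. Put $v=\sum h_{ab}^2\lambda_a\lambda_b/(\lambda_a-\lambda_b)^2$. Then, for all $t>0$,*
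$$\mathbb P\Big(\Big|\sum h_{ab}\widehat P_{ab}\Big|\ge t\Big)\le3\,(1+t^2/v)^{-cN}.$$

*Proof.* By (5), on $\mathcal G$ the sum equals $\zeta(\Omega)$ for a fixed $\Omega$ with $\|\Omega\|_F^2=2v$. Put $x=t^2/v$. Lemmas 3 and 5 bound the probability by $(e\tau)^{-N/8}+2e^{-cNx/\tau}$. Choose $\tau=\sqrt{1+x}$ and use $x/\sqrt{1+x}\ge\log(1+x)$. ∎

**Remark 1 (Scale of the bound).** When $\lambda_r>\lambda_{r+1}$ and the coefficients are supported on $a\le r<b$, the quantity $v/N$ is the classical asymptotic variance of the sum [16]. Unlike the bounds for bilinear forms in [6], Theorem 1 places no restriction on the effective rank.

Off-diagonal entries do not detect the exchange of a leading direction with a trailing one. To cover that error as well, define for $Y\in\mathbb R^{r\times(n-r)}$
$$J(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad H(Y)=\begin{pmatrix}-YY^\top&0\\0&Y^\top Y\end{pmatrix}.$$
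For a set $\mathcal Y$ of such matrices, let
$$\Upsilon(\mathcal Y)=\mathbf 1_{\mathcal G}\,\sup_{Y\in\mathcal Y}\max\{0,\langle\widehat P,J(Y)\rangle,\langle\widehat P,H(Y)\rangle\}.$$

**Lemma 6 (Uniform One-Sided Bound).** *Suppose that $\mathcal Y$ spans a space of dimension at most $k^2$, and that $\|Y\|_2\le1$ and $\|Y\|_F\le y_0$ on $\mathcal Y$. Then, for all $p\ge1$,*
$$\|\Upsilon(\mathcal Y)\|_{L^p}\le C\omega\kappa^{-1/2}y_0(k+\sqrt p).$$

*Proof.* By continuity and monotone convergence, we may assume that $\mathcal Y$ is finite and contains $0$. Consider any process with $Z(0)=0$ and
$$\|Z(Y)-Z(Y')\|_{L^p}\le C\omega\kappa^{-1/2}\sqrt p\,\|Y-Y'\|_F\quad\text{for all }p\ge1. \tag{8}$$
The $\varepsilon$-covering number of $\mathcal Y$ is at most $(1+2y_0/\varepsilon)^{k^2}$. The tail form of Dudley's inequality [17, Theorem 8.1.6] therefore gives
$$\Big\|\max_{\mathcal Y}|Z|\Big\|_{L^p}\le C\omega\kappa^{-1/2}y_0(k+\sqrt p).$$
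It suffices to dominate each of the two functionals on $\mathcal G$ by such a process, up to an arbitrarily small deterministic error.

For $J$, note that $\lambda_a\lambda_b/(\lambda_a-\lambda_b)^2\le1/\kappa$ when $a\le r<b$. By (5), $\langle\widehat P,J(Y)\rangle=\zeta(\Omega_Y)$ on $\mathcal G$, where $\Omega_Y$ is linear in $Y$ and $\|\Omega_Y\|_F\le\sqrt{8/\kappa}\,\|Y\|_F$. Lemma 5 gives (8).

For $H$, we compare a narrowing of the eigengap with an average of rotations. Set
$$\rho=\frac{\lambda_{r+1}}{\lambda_r},\qquad h=\frac{1-\rho}{24},\qquad q=\rho e^{12h},\qquad\beta=\sum_{l\ge0}q^{2l+1}.$$
Then $q\le2\rho$ and $q^2\le\rho$, so $h\beta\le\rho/12$. Also $\kappa=(1-\rho)^2/\rho$.

*Step 1: generators.* Fix $Y\in\mathcal Y$ and $s\in[0,h]$. Let $D(s)=e^{sH(Y)}D$, and within this step write $D_\pm$ for its diagonal blocks. Define
$$Y_l=(D_+D_+^\top)^{-l}\,Y\,(D_-D_-^\top)^l,\qquad b_l=D_+^{-1}Y_lD_-,\qquad\Omega_l=\begin{pmatrix}0&b_l\\-b_l^\top&0\end{pmatrix}.$$
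Besides $Y$, the product $b_l$ has $2l+1$ factors of norm at most $e^s\lambda_r^{-1/2}$ and $2l+1$ factors of norm at most $e^s\lambda_{r+1}^{1/2}$.

Use primes for objects built from $Y'\in\mathcal Y$, and put $y=\|Y-Y'\|_F$. Duhamel's formula gives $\|e^{sYY^\top}-e^{sY'Y'^\top}\|_F\le2se^sy$, and likewise for $Y^\top Y$. Replacing the factors one at a time yields
$$\|b_l\|_2\le q^{l+1/2},\qquad\|b_l-b_l'\|_F\le\big(1+4s(2l+1)\big)(e^{2s}\sqrt\rho)^{2l+1}y\le q^{l+1/2}y. \tag{9}$$

Direct multiplication shows that
$$\Psi_l:=D(s)\Omega_lD(s)^{-1}=\begin{pmatrix}0&Y_l\\-Y_{l+1}^\top&0\end{pmatrix},\qquad[\Psi_l^\top,\Psi_l]=H(Y_l)-H(Y_{l+1}).$$
Take independent uniform signs $\xi_l$, independent of $G$. Put $\Omega=2\sum_l\xi_l\Omega_l$ and $\Psi=D(s)\Omega D(s)^{-1}$. The series converges absolutely by (9). Since $Y_l\to0$, the commutators telescope:
$$\mathbb E_\xi\Psi=0,\qquad\mathbb E_\xi[\Psi^\top,\Psi]=4H(Y). \tag{10}$$

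*Step 2: domination.* Choose a small $\eta>0$ with $h/\eta$ an integer. Constants in $O(\cdot)$ below may depend on $n$ and $\Sigma$, but not on $G$, $s$, $Y$ or the signs. Let
$$F=D(s)e^{\sqrt\eta\,\Omega}D(s+\eta)^{-1}=e^{\sqrt\eta\,\Psi}e^{-\eta H(Y)} .$$
The Baker–Campbell–Hausdorff expansion gives
$$\log(F^\top F)=\sqrt\eta\,(\Psi+\Psi^\top)+\tfrac\eta2[\Psi^\top,\Psi]-2\eta H(Y)+O(\eta^{3/2}).$$
By (10), its mean is $O(\eta^{3/2})$. Applying (3) to $D(s+\eta)G$ shows that, for every $G$ of rank at least $r$,
$$\phi(D(s+\eta)G)\le\mathbb E_\xi\,\phi\big(D(s)e^{\sqrt\eta\,\Omega}G\big)+O(\eta^{3/2}). \tag{11}$$

For $t=1,\dots,h/\eta$, let $O_t=e^{\sqrt\eta\,\Omega}$ be built at $s=(t-1)\eta$ from fresh signs. The same signs are used for all $Y$. Put $W_0=I$ and $W_t=O_1\cdots O_t$. Iterating (11) gives
$$\phi(D(h)G)\le\mathbb E_\xi\,\phi(DW_{h/\eta}G)+O(\sqrt\eta)\le\mathbb E_\xi f(W_{h/\eta}G)+O(\sqrt\eta).$$
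On the other hand, (3) gives $\phi(D(h)G)\ge\phi(DG)+h\langle\widehat P,H(Y)\rangle$. Therefore, on $\mathcal G$,
$$\langle\widehat P,H(Y)\rangle\le Z(Y)+O(\sqrt\eta),\qquad Z(Y):=\frac{\mathbb E_\xi f(W_{h/\eta}G)-f(G)}h. \tag{12}$$
When $Y=0$ all rotations are the identity, so $Z(0)=0$.

*Step 3: increments.* Let $e_t=\mathbb E_\xi\|W_t-W_t'\|_F^2=2n-2\,\mathbb E_\xi\operatorname{tr}(W_t^\top W_t')$. The generators at step $t$ satisfy
$$\mathbb E_\xi\,O_t'O_t^\top=I+\tfrac\eta2\,\mathbb E_\xi\big((\Omega'-\Omega)^2+[\Omega,\Omega']\big)+O(\eta^{3/2}).$$
By (9),
$$\mathbb E_\xi\|\Omega'-\Omega\|_F^2\le8\beta y^2,\qquad\|\mathbb E_\xi[\Omega,\Omega']\|_F=\Big\|4\sum_l[\Omega_l,\Omega_l'-\Omega_l]\Big\|_F\le12\beta y .$$
The orthogonal matrix $W_{t-1}^\top W_{t-1}'$ is independent of the signs at step $t$. A commutator has trace zero, so we may subtract $I$ from this matrix in the commutator term. Since $\|W_{t-1}^\top W_{t-1}'-I\|_F=\|W_{t-1}-W_{t-1}'\|_F$, we get
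$$e_t-e_{t-1}\le\eta\beta\big(8y^2+12y\sqrt{e_{t-1}}\big)+O(\eta^{3/2})\le\eta\beta(14y^2+6e_{t-1})+O(\eta^{3/2}).$$
The discrete Grönwall inequality yields
$$e_{h/\eta}\le14h\beta e^{6h\beta}y^2+O(\sqrt\eta)\le1.93\,\rho y^2+O(\sqrt\eta).$$

As $\mathcal Y$ is finite, $e_{h/\eta}\le2\rho y^2$ holds for all pairs once $\eta$ is small. Lemma 5 and Minkowski's inequality bound the $L^p$ increment of $Z$ by $C\omega\sqrt{p\rho}\,y/h$, which is (8). Letting $\eta\to0$ in (12) finishes the proof. ∎

### D. Finite-Sample Inter-Cluster Eigenspace Separation

We first bound the probability that $\widehat P$ falls near a prescribed wrong subspace.

**Theorem 2 (False Alignment with a Fixed Subspace).** *Let $N\ge4r$. Let $Q$ be a deterministic rank-$r$ orthogonal projector, and let $0<\gamma<d:=\|Q-P\|_F$. For every $\tau\ge1$,*
$$\mathbb P(\|\widehat P-Q\|_F\le\gamma)\le(e\tau)^{-N/8}+3\exp\Big(\gamma^4\mathbf 1\{\gamma>2d/3\}-\frac{cN\kappa(d-\gamma)^2}\tau\Big).$$

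*Proof.* Let $\theta_a$ be the nonzero principal angles between the ranges of $P$ and $Q$. The CS decomposition [18, Sec. VII.1] provides orthonormal vectors $u_a\in\mathbb R^r$ and $w_a\in\mathbb R^{n-r}$ such that
$$Q-P=H(Y)+J(Y'),\quad Y=\sum_a\sin\theta_a\,u_aw_a^\top,\quad Y'=\sum_a\sin\theta_a\cos\theta_a\,u_aw_a^\top. \tag{13}$$
Moreover, $\sum_a\sin^2\theta_a=d^2/2$. We also view $u_a,w_a$ as vectors in $\mathbb R^n$. Put $\Upsilon_0=\Upsilon(\{Y,Y'\})$, so that Lemma 6 gives $\|\Upsilon_0\|_{L^p}\le C\omega\kappa^{-1/2}d\sqrt p$. We use the identity $\|\widehat P-Q\|_F^2=2r-2\langle\widehat P,Q\rangle$ in both cases below.

*Case 1: $\gamma\le2d/3$.* The upper block of $P+\frac12H(Y)$ has eigenvalues at least $1/2$, and its lower block has eigenvalues at most $1/2$. Its $r$ largest eigenvalues therefore sum to $r-d^2/4$, which bounds $\langle\widehat P,P+\frac12H(Y)\rangle$. On $\mathcal G$, it follows that
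$$\|\widehat P-Q\|_F^2\ge d^2/2-\Lambda,\qquad\Lambda:=3\Upsilon_0. \tag{14}$$

*Case 2: $\gamma>2d/3$.* Form an auxiliary random set $\mathcal I$ by including each index $a$ independently with probability $\sin^2\theta_a$. Write $k=|\mathcal I|$ and
$$P_0=P-\sum_{a\in\mathcal I}u_au_a^\top,\qquad Q_{\mathcal I}=P_0+\sum_{a\in\mathcal I}w_aw_a^\top .$$
Then $\mathbb E_{\mathcal I}Q_{\mathcal I}=P+H(Y)$. With $\mu=d^2/2$, we also have $\mathbb E_{\mathcal I}k=\mu$ and $\mathbb E_{\mathcal I}k^2\le\mu+\mu^2$.

Let $\Pi$ project onto the $2k$-dimensional space $\mathcal K=\operatorname{span}\{u_a,w_a:a\in\mathcal I\}$. The space $\operatorname{ran}P_0\oplus\mathcal K$ has dimension $r+k$, so it contains a $k$-dimensional subspace $\mathcal F$ of $\ker\widehat P$. Choose a rank-$k$ orthogonal projector $E$ with $\Pi\mathcal F\subseteq\operatorname{ran}E\subseteq\mathcal K$. The range of the rank-$r$ projector $P_0+E$ contains $\mathcal F$, so
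$$\langle\widehat P,P_0+E\rangle\le r-k .$$
Furthermore, $Q_{\mathcal I}-(P_0+E)=Q'-P$, where $Q'=P_0+\Pi-E$ is a rank-$r$ projector that agrees with $P$ on $\mathcal K^\perp$.

Let $\mathcal Y_{\mathcal I}$ be the spectral-norm unit ball of $\operatorname{span}\{u_aw_b^\top:a,b\in\mathcal I\}$. Applying (13) inside $\mathcal K$ writes $Q'-P=H(Y_1)+J(Y_2)$ with $Y_1,Y_2\in\mathcal Y_{\mathcal I}$. Thus, on $\mathcal G$,
$$\langle\widehat P,Q_{\mathcal I}\rangle\le r-k+2\Upsilon(\mathcal Y_{\mathcal I}).$$
Averaging over $\mathcal I$ gives
$$\|\widehat P-Q\|_F^2\ge d^2-\Lambda,\qquad\Lambda:=2\Upsilon_0+4\,\mathbb E_{\mathcal I}\Upsilon(\mathcal Y_{\mathcal I}). \tag{15}$$
Lemma 6 applies to $\mathcal Y_{\mathcal I}$ with $y_0=\sqrt k$. By Cauchy–Schwarz and $d<3\gamma/2$,
$$\mathbb E_{\mathcal I}\sqrt k\,(k+\sqrt p)\le\sqrt\mu\,\big(\sqrt{\mu+\mu^2}+\sqrt p\big)\le Cd(\gamma^2+\sqrt p).$$

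*Conclusion.* Put $g=\gamma^2\mathbf 1\{\gamma>2d/3\}$. In both cases, for a universal $C_1$ and all $p\ge1$,
$$\|\Lambda\|_{L^p}\le C_1\omega\kappa^{-1/2}d(g+\sqrt p).$$
By (14) or (15), the event $\mathcal G\cap\{\|\widehat P-Q\|_F\le\gamma\}$ forces $\Lambda\ge d(d-\gamma)/18$.

Let $x=\sqrt\kappa\,(d-\gamma)/(18eC_1\omega)$. If $x\ge g+1$, Markov's inequality with $p=(x-g)^2$ bounds the probability of this event by $e^{-(x-g)^2}\le e^{g^2-x^2/2}$. If $x<g+1$, then $3e^{g^2-x^2/2}>1$. Adding the bound of Lemma 3 proves the theorem. ∎

We can now prove the main result. Define
$$\Gamma=\gamma^4\,\mathbf 1\{\gamma>d_{\min}/3\}.$$

**Theorem 3 (Dimension-Free Pairwise False Alignment).** *There is a universal $c>0$ with the following property. Let $i$ and $j$ belong to different clusters, let $N_i,N_j\ge4r$, and let $0<\gamma<d_{\min}$. Then*
$$\boxed{\;\mathbb P(\Xi_{ij}(\gamma))\le\sum_{m\in\{i,j\}}4\exp\big(\Gamma-cN_m\log(1+\kappa_m\Delta^2)\big).\;} \tag{16}$$
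*More generally, for all $\tau_i,\tau_j\ge1$,*
$$\mathbb P(\Xi_{ij}(\gamma))\le\sum_{m\in\{i,j\}}\Big[(e\tau_m)^{-N_m/8}+3\exp\Big(\Gamma-\frac{cN_m\kappa_m\Delta^2}{\tau_m}\Big)\Big]. \tag{17}$$

*Proof.* Let $\gamma'=\gamma+\Delta/2$ and $\mathcal E=\{\|\widehat P^{(j)}-P^{(i)}\|_F\le\gamma'\}$.

To bound $\mathbb P(\mathcal E)$, apply Theorem 2 to system $j$ with $Q=P^{(i)}$ and radius $\gamma'$. To bound $\mathbb P(\Xi_{ij}(\gamma)\cap\mathcal E^c)$, condition on the data of system $j$. By independence, Theorem 2 applies to system $i$ with $Q=\widehat P^{(j)}$ and radius $\gamma$. In both applications, the distance exceeds the radius by at least $\Delta/2$.

If $\gamma\le d_{\min}/3$, then $\gamma'\le2d_{\min}/3$ and $\gamma\le\gamma'/2$, so both indicators in Theorem 2 vanish. Otherwise, both radii are at most $2\gamma$. This proves (17) with $16\Gamma$ in place of $\Gamma$. We may divide the argument of each $\exp$ by $16$: a negative argument only increases, and a nonnegative one leaves the bound trivial. This gives (17).

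Finally, take $\tau_m=\sqrt{1+\kappa_m\Delta^2}$ and use $x/\sqrt{1+x}\ge\log(1+x)$ to obtain (16). ∎

**Remark 2 (Comparison with the existing bound).** We have $\kappa_m\Delta^2\ge32rz_m^2$, $\Gamma\le4rn$ and $z_m\le1/4$. With $\tau_m=1$, each summand of (17) that is below one is therefore at most $4\exp(4n-c'N_mz_m^2)$, where $c'=\min\{2,32c\}$. The latter expression exceeds one when $N_m<4r$. Thus Theorem 3 implies (1) up to the values of the universal constants.

**Corollary 1 (Uniform Inter-Cluster Separation).** *Let $0<\gamma<d_{\min}$ and $\epsilon\in(0,1)$. Then $\mathbb P(\Xi_{\rm FM}(\gamma))\le\epsilon$ provided that every system satisfies*
$$N_m\ge\max\Big\{4r,\ \frac{\Gamma+\log(4M^2/\epsilon)}{c\log(1+\kappa_m\Delta^2)}\Big\}. \tag{18}$$

*Proof.* Each summand in (16) is at most $\epsilon/M^2$, and there are at most $M^2/2$ pairs. ∎

**Remark 3 (Sample complexity and dynamics).** The corresponding requirement in [1] has order
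$$\frac{r\,\|\Sigma^{(m)}\|_2^2}{\delta_m^2\Delta^2}\big(n+\log(M/\epsilon)\big).$$
In (18), $\Gamma\le1$ whenever $\gamma\le\max\{1,d_{\min}/3\}$, and neither $n$ nor $\|\Sigma^{(m)}\|_2$ appears.

The dependence on the horizon can also change qualitatively. Take $B=0$, and let each cluster have a symmetric $A\succeq0$ whose ordered eigenvalues satisfy $a_1>a_r>a_{r+1}>1$. Then $d_{\min}$ does not depend on $T$, and the requirement in [1] grows like $(a_1/a_r)^{4T}$. In contrast, $\kappa$ grows like $(a_r/a_{r+1})^{2T}$, so $4r$ trajectories satisfy (18) for all large $T$.

**Remark 4 (Role of independence).** Let $r=1$, and suppose that two systems with covariances $I+e_1e_1^\top$ and $I+e_2e_2^\top$ share the same matrix $G$. Fix $N$ and let $n\to\infty$. Their normalized Gram matrices $(X^\top X-nI)/\sqrt n$ converge jointly to the same Gaussian orthogonal ensemble matrix, whose top eigenvalue is almost surely simple. The data matrices differ by $O_{\mathbb P}(1)$ and have singular values of order $\sqrt n$. Hence the distance between their sample projectors tends to zero in probability, however large $N$ is.

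## V. Tightness of the Bounds

By Section II, all covariances used below are realized by LTI systems. We consider two clusters with a common spectrum and $N$ trajectories per system.

**Theorem 4 (Lower Bounds).**

*(a) Fix any $n>r\ge1$, any positive spectrum with $\lambda_r>\lambda_{r+1}$, and any $0<\gamma<d\le1$. There are two systems with this spectrum and $d_{\min}=d$ such that*
$$\liminf_{N\to\infty}\frac1N\log\mathbb P(\Xi_{ij}(\gamma))\ge-\frac12\log(1+\kappa\Delta^2). \tag{19}$$
*If each of the two clusters has $M/2$ members, then $\mathbb P(\Xi_{\rm FM}(\gamma))\le\epsilon\le1/2$ requires*
$$N\ge(2-o(1))\,\frac{\log(M/\epsilon)}{\log(1+\kappa\Delta^2)}\qquad\text{as }M/\epsilon\to\infty .$$

*(b) There are a universal $c_0>0$ and a sequence of instances with $N\ge4r$ and $\gamma=0.9\,d_{\min}\to\infty$ such that*
$$N\log(1+\kappa\Delta^2)\ge c_0\gamma^4\qquad\text{and}\qquad\mathbb P(\Xi_{ij}(\gamma))\ge\tfrac12 .$$
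*Hence $\Gamma$ in (16) cannot be replaced by a term that is $o(\gamma^4)$.*

*Proof.* Both parts use a standard consequence of the data-processing inequality: for probability measures $\mathbb P_1,\mathbb P_2$ and any event $\mathcal E$,
$$\mathbb P_1(\mathcal E)\log\frac1{\mathbb P_2(\mathcal E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2. \tag{20}$$

(a) Let $\Sigma^{(i)}$ be diagonal with the given spectrum. Obtain $\Sigma^{(j)}$ by rotating the plane of $e_r,e_{r+1}$ through $\theta=\arcsin(d/\sqrt2)\le\pi/4$. The derivative of $\arcsin(x/\sqrt2)$ is below one on $(0,1)$, so we can choose $\alpha$ with
$$\theta-\arcsin(\gamma/\sqrt2)<\alpha<\min\{\theta,\Delta\}.$$
Let $u,w$ be the images of $e_r,e_{r+1}$ under rotation through $\alpha$. Define $\Sigma'$ to agree with $\Sigma^{(i)}$ on the orthogonal complement of the plane. Within the plane, give it eigenvectors $u,w$ with eigenvalues $1/(u^\top(\Sigma^{(i)})^{-1}u)$ and $1/(w^\top(\Sigma^{(i)})^{-1}w)$.

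These two eigenvalues lie in $[\lambda_{r+1},\lambda_r]$, and the first is strictly larger because $\alpha<\pi/4$. The top-$r$ projector of $\Sigma'$ is therefore at distance $\sqrt2\sin(\theta-\alpha)<\gamma$ from $P^{(j)}$. If system $i$ had covariance $\Sigma'$, the probability of $\Xi_{ij}(\gamma)$ would tend to one.

Since $\operatorname{tr}((\Sigma^{(i)})^{-1}\Sigma')=n$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma^{(i)})\big)=\tfrac12\log(1+\kappa\sin^2\alpha\cos^2\alpha)\le\tfrac12\log(1+\kappa\Delta^2).$$
Inequality (20) now gives (19).

For the second assertion, let $q_N=\mathbb P(\Xi_{ij}(\gamma))$, which is positive for every $N\ge r$. There are $M/2$ disjoint, hence independent, cross-cluster pairs. Thus $\epsilon\ge1-e^{-q_NM/2}$, which gives $q_N\le4\epsilon/M$. This forces $N\to\infty$ as $M/\epsilon\to\infty$, and (19) gives the claim.

(b) Take $n=2r$, $N=r^2$, $\Sigma^{(i)}=\operatorname{diag}(\lambda I_r,I_r)$ and $\Sigma^{(j)}=\operatorname{diag}(I_r,\lambda I_r)$, with $\lambda>1$. Then $d_{\min}=\sqrt{2r}$ and $\gamma>1.27\sqrt r$.

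Let $\mathbb P_0$ be the law under which both covariances equal $\frac{\lambda+1}2I$. Under $\mathbb P_0$, the estimated distance is distributed as $\|OPO^\top-P\|_F$ with $O$ uniform on $SO(2r)$. This is a $2$-Lipschitz function of $O$ with mean square $r$. On $SO(n)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ [17, Theorem 5.2.7]. Hence $\mathbb P_0(\Xi_{ij}(\gamma)^c)\le e^{-c_1r^2}$ for large $r$, with $c_1>0$ universal.

Choose $\lambda$ so that $\kappa=c_1/r$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=Nr\log(1+\kappa/4)\le c_1r^2/4 .$$
By (20), $\mathbb P(\Xi_{ij}(\gamma)^c)\le1/2$ for large $r$. Finally, $N\log(1+\kappa\Delta^2)=r^2\log(1+0.02c_1)$, whereas $\gamma^4=(1.62r)^2$. ∎

## VI. Conclusion

Keeping the sample eigenspaces of different clusters apart does not require estimating them accurately. Once each system has $4r$ trajectories, the false-alignment probability is controlled by the relative eigengaps, the margin and the threshold, in every state dimension. For separations at most one, the decay rate and the high-confidence sample complexity are optimal up to universal constants for every spectrum. The additional term at large thresholds also has the optimal order.

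Like the guarantee in [1], these results concern separation between clusters. They do not assert that systems in the same cluster have nearby sample projectors, which does require a dimension-dependent sample size. The sharp numerical constants remain open, as do the largest ratio $\gamma/d_{\min}$ for which $\Gamma$ can be dropped and the optimal decay rate when both $d_{\min}$ and $\kappa\Delta^2$ are large.
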